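\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{Zero-Error Semi-Quantitative Group Testing with Bounded Sample Amounts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semi-quantitative group test adds the sample amounts of the positives in a pool and quantizes the sum to one of $Q$ levels. We study the number of non-adaptive tests needed to identify every set of at most $u$ positives among $N\ge u^2$ subjects, when the nonzero amounts may be any real numbers in $[1,\Gamma]$ and $\Gamma\ge2$. If either $Q$ or $\Gamma$ is bounded, we determine this number for every quantizer, up to factors polylogarithmic in $N$ and $Q$. For fixed $Q\ge3$ and fixed $\Gamma$, the best quantizer requires $\Omega(u^{1+1/(3Q-6)})$ tests, and $O(u^{1+1/(3Q-6)}\log N)$ tests suffice. The exponent of $u$ is thus $4/3,\,7/6,\,10/9,\ldots$ for $3,4,5,\ldots$ levels, whereas it is $2$ for two levels. The codes are obtained by a probabilistic construction and are decoded in time linear in the size of the test matrix.
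\end{abstract}

\section{Introduction}

In group testing (GT), a small set of positives is to be found among $N$ subjects by testing pools of subjects~\cite{DH00}. Suppose that the pools are fixed in advance and that every set of at most $u$ positives must be identified without error. The cost then depends strongly on the test device. If the device only detects the presence of a positive, the number of tests is quadratic in $u$, up to logarithmic factors, for $N\ge u^2$~\cite{DR82}. If it counts the positives exactly, the number is nearly linear in $u$.

Semi-quantitative group testing (SQGT), introduced by Emad and Milenkovic~\cite{EM12,EM14}, describes the devices between these extremes. Subjects may contribute different amounts of material to a test, and the total contribution of the positives passes through a $Q$-level quantizer. The model was proposed in order to understand how many tests can be saved by a given precision and a given range of sample amounts. For arbitrary thresholds, the codes of~\cite{EM16} use $O(u^2\log N)$ tests, while counting gives a lower bound of $u\log(N/u)/\log Q$. This gap of a factor $u$ is discussed in~\cite{EM16}, and constructions for general thresholds are listed as an open problem in~\cite{CGM21}.

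More is known for special quantizers and binary test matrices. Kowalski and Pajak~\cite{KP21} showed that for the thresholds $1,2,\ldots,Q-1$ and large $N$, the optimum is $u+u^2/Q^2$ up to polylogarithmic factors. Other saturating devices are treated in~\cite{KKP21}. De Marco et al.~\cite{DM20} obtained about $u^{3/2}\log N$ tests from one threshold of order $u$, although such tests cannot detect sets smaller than the threshold. To our knowledge, no published SQGT code with a constant number of levels identifies all sets of at most $u$ positives with a number of tests subquadratic in $u$.

We determine the tradeoff when the nonzero amounts range over an interval $[1,\Gamma]$, with $\Gamma\ge2$ and $N\ge u^2$. For a device with few levels, the answer is governed by the \emph{ratios} of consecutive thresholds. Two consecutive thresholds that are within reach of $u$ positives and have ratio $\Gamma G$ cost a factor $G^{1/3}$ (Theorem~\ref{th:few}). Optimizing the thresholds gives the exponents in Table~\ref{tab:exp}, as well as their dependence on $\Gamma$ (Theorem~\ref{th:best}). For example, three levels and amounts that differ by at most a factor of two reduce the number of tests to $O(u^{4/3}\log N)$, and no three-level scheme with such amounts has a smaller exponent. For bounded $\Gamma$, we also characterize quantizers with any number of levels (Theorem~\ref{th:all}). Our lower bounds hold for arbitrary test matrices with amounts in the stated range. They contain no factor $\log N$, so the results are sharp in the exponent of $u$ when $\log N$ and $\log Q$ are $u^{o(1)}$.

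The construction builds on several earlier ideas. Halving the number of unresolved subjects in successive blocks appears in~\cite{MNS09,KP21}. Reading a count by repeating a pool at many thresholds is used in~\cite{TMS26}, for small-error recovery with selectable thresholds. Correlation scores are standard in one-bit compressed sensing~\cite{PV13}. The masking step of our converse refines the jamming argument of~\cite{KP21}. The main new ingredient is a bound on the information supplied by the thresholds that are too large to be masked.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:results} states the bounds and finds the best quantizer. The converse is proved in Section~\ref{sec:converse}. The codes and their decoder are described in Section~\ref{sec:codes}.

\begin{table}[t]
\centering
\caption{Best quantizers for fixed $\Gamma\ge2$. Constants and a factor of at most $\log N$ in the number of tests are omitted.}
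\label{tab:exp}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c|}
\hline
$Q$ & thresholds & tests\\
\hline\hline
$2$ & $1$ & $u^2$\\ \hline
$3$ & $1,\ u^{2/3}$ & $u^{4/3}$\\ \hline
$4$ & $1,\ u^{1/2},\ u^{5/6}$ & $u^{7/6}$\\ \hline
$5$ & $1,\ u^{1/3},\ u^{2/3},\ u^{8/9}$ & $u^{10/9}$\\ \hline
\end{tabular}
\end{table}

\section{SQGT with Bounded Sample Amounts}\label{sec:model}

Vectors are written in bold face and sets in calligraphic letters. Logarithms are to base $2$. The letters $c$ and $C$ denote positive absolute constants, and the constants implicit in the proofs are also absolute. We assume throughout that $u\ge2$, $Q\ge2$ and $N\ge u^2$.

A \emph{code} of length $n$ specifies the amount $x_{k,i}$ of subject $i$ used in test $k$, for $1\le k\le n$ and $1\le i\le N$. It has \emph{range} $\Gamma$ if
\[
x_{k,i}\in\{0\}\cup[1,\Gamma]\quad\text{for all }k,i.
\]
The unit is the smallest amount that can be dispensed. The \emph{load} of a set $\cS$ in test $k$ is $x_k(\cS)=\sum_{i\in\cS}x_{k,i}$.

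All tests use the same thresholds $\eta_1<\cdots<\eta_{Q-1}$, and we put $\eta_0=0$ and $\eta_Q=\infty$. If $\cD$ is the set of positives, the outcome of test $k$ is
\[
y_k=r\quad\text{if}\quad \eta_r\le x_k(\cD)<\eta_{r+1}.
\]
We assume that $1\le\eta_1\le\Gamma$. Nothing is lost by this, since all thresholds in $(0,1]$ act alike, and a single positive is invisible if $\eta_1>\Gamma$.

\begin{defin}
A code is \emph{SQ-separable} if distinct sets of at most $u$ subjects have distinct outcome vectors. For given $N$, $u$, $\Gamma$ and thresholds, $n^*$ denotes the least length of an SQ-separable code of range $\Gamma$.
\end{defin}

The $q$-ary codes of~\cite{EM12} have range $q-1$, so our lower bounds apply to them directly. Our constructions also use non-integer amounts; see Remark~\ref{rem:int}.

\section{The Optimal Number of Tests for SQGT}\label{sec:results}

Suppose that every member of a pool is given the amount $w$. A threshold $\theta$ then compares the number of positives in the pool with $\theta/w$. By varying $w$, one can read counts between $\theta/\Gamma$ and $\theta$. The counts between $\eta_j$ and $\eta_{j+1}/\Gamma$ cannot be read in this way. We measure this gap by
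\[
s_j=\min\Big\{u,\frac{\eta_{j+1}}{\Gamma}\Big\},\qquad
G_j=\max\Big\{1,\frac{s_j}{\eta_j}\Big\},
\]
and define
\begin{equation}\label{eq:Phi}
\Phi=\max_{1\le j\le Q-1}\big(s_jG_j+uG_j^{1/3}\big).
\end{equation}

\begin{theorem}\label{th:few}
For every quantizer and every $\Gamma\ge2$,
\[
\frac{c\,\Phi}{Q\log Q}\le n^*\le C\,(Q\Phi+u\log u)\log N.
\]
The upper bound is attained by a code whose decoder uses $O(nN)$ arithmetic operations, where $n$ is its length.
\end{theorem}

The lower bound follows from Theorem~\ref{th:all} and Proposition~\ref{pr:compare} below. The upper bound is proved in Section~\ref{sec:codes}.

The cube root has the following explanation. To correct $\ell$ mistakes in an estimate of $s$ positives, one would like pools that hold about $K=s/\ell$ positives. Pools that hold $M<K$ positives cost an extra factor $K/M$, because most of them miss the mistakes. Pools that hold $M>K$ positives cost an extra factor $\sqrt{M/K}$, because the mistakes partly cancel. In a gap of ratio $G$, the two factors balance at $G^{1/3}$.

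We next choose the thresholds. Put $\rho=\max\{1,u/\Gamma\}$ if $Q=2$, and for $Q\ge3$ put
\[
\rho=\max\Big\{1,\ \Big(\frac{u}{\Gamma^{Q-1}}\Big)^{\frac1{3Q-5}},\ \Big(\frac{u}{\Gamma^{Q}}\Big)^{\frac1{3Q-6}}\Big\}.
\]

\begin{theorem}\label{th:best}
Let $\Gamma\ge2$. The least value of $\Phi$ over all $Q$-level quantizers lies between $u\rho$ and $2u\rho$. Hence, for fixed $Q$, the least value of $n^*$ is $\Omega(u\rho)$ and $O(u(\rho+\log u)\log N)$. If $Q\ge3$ and $\Gamma$ are both fixed, it is
\[
\Omega\big(u^{1+\frac1{3Q-6}}\big)\quad\text{and}\quad O\big(u^{1+\frac1{3Q-6}}\log N\big).
\]
\end{theorem}

\begin{proof}
Take any quantizer and write $\Phi=ur$, where $r\ge1$. Then $G_j\le r^3$ and $s_j^2\le ur\eta_j$ for all $j$. Let $J$ be the least index with $s_J=u$, so that $\eta_J\ge u/r$. For $j<J$ we have $\eta_{j+1}=\Gamma s_j\le\Gamma r^3\eta_j$. Thus $\eta_j\le\Gamma^jr^{3j-3}$ for $j\le J$, and
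\[
u\le r\eta_J\le\Gamma^{Q-1}r^{3Q-5}.
\]
This gives $r\ge\rho$ when $Q=2$. Let $Q\ge3$. If $J\ge2$, then $(u/r\Gamma)^2\le s_{J-1}^2\le ur\eta_{J-1}$, and so
\[
u\le\Gamma^2r^3\eta_{J-1}\le\Gamma^Qr^{3Q-6}.
\]
If $J=1$, the same conclusion follows from $u\le\Gamma r$. Hence $r\ge\rho$.

In the other direction, take $\eta_1=\Gamma$ if $Q=2$; this gives $G_1=\rho$ and $\Phi\le2u\rho$. For $Q\ge3$, take
\begin{align*}
\eta_j&=\Gamma^j\rho^{3j-3}\qquad(1\le j\le Q-2),\\
\eta_{Q-1}&=\Gamma\rho^2\min\{\rho,\Gamma\}\,\eta_{Q-2}.
\end{align*}
If $\rho=1$, every $G_j$ equals $1$. If $\rho>1$, its definition gives $\eta_{Q-1}=u/\rho$, so $G_{Q-1}=\rho$. Moreover, $G_j\le\rho^3$ for all $j$, and $s_{Q-2}G_{Q-2}\le(u/\rho\Gamma)\rho^2\Gamma=u\rho$. For $j\le Q-3$ we have $s_j\le\eta_{Q-2}\le u/\rho^3$. In both cases $\Phi\le2u\rho$. The statements about $n^*$ follow from Theorem~\ref{th:few}.
\end{proof}

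When $Q$ is large, many thresholds can be useful in one test, but thresholds that are very close together are redundant. The following definition accounts for both effects.

\begin{defin}\label{def:Lambda}
Let $1\le K\le s\le u$ be real numbers. A threshold $\theta$ is \emph{low} if $\theta\le\Gamma K$, and \emph{high} if $\Gamma K<\theta\le\Gamma s$. Its \emph{value} $\lambda$ and \emph{resolution} $\delta$ are
\[
\big(\lambda(\theta),\delta(\theta)\big)=
\begin{cases}
\big(\theta/K,\ 1\big),&\theta\text{ low},\\
\big(\sqrt{\Gamma K/\theta},\ \sqrt{\Gamma\theta/K}\big),&\theta\text{ high}.
\end{cases}
\]
Scan the thresholds of each type in increasing order. Discard $\theta'$ if $\theta'<\theta+\delta(\theta)$ for an already kept $\theta$ of the same type, and call that $\theta$ its \emph{representative}. Otherwise keep $\theta'$; it is then its own representative. Let $\Lambda(s,K)$ be the total value of the kept thresholds, and put
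\[
\Psi=u+\sup_{1\le K\le s\le u}\frac{s}{\Lambda(s,K)}.
\]
\end{defin}

The threshold $\eta_1$ is always low and kept, so $\Lambda(s,K)\ge1/K$.

\begin{theorem}\label{th:all}
For every quantizer and every $\Gamma\ge2$,
\[
\frac{c\,\Psi}{\log Q}\le n^*\le C\,\Gamma^2\,\Psi\log^4u\,\log N.
\]
The lower bound holds for all $\Gamma\ge1$. The upper bound is attained with a decoder that uses $O(nN)$ operations.
\end{theorem}

The two bounds are proved in Sections~\ref{sec:converse} and~\ref{sec:codes}, respectively.

\begin{prop}\label{pr:compare}
$\Phi\le8Q\Psi$.
\end{prop}

\begin{proof}
Fix $j$. If $G_j\le2$, the $j$th term of~\eqref{eq:Phi} is at most $4u$. Otherwise $s_j=G_j\eta_j\ge2$, and we take $s=K=s_j/2$. The thresholds not exceeding $\Gamma s$ are low and at most $\eta_j$. Hence $\Lambda\le Q\eta_j/K$ and $\Psi\ge s_jG_j/(4Q)$. If $s_j=u$, this also bounds $uG_j^{1/3}$.

If $s_j<u$, take $s=u$ and $K=\eta_jG_j^{1/3}<s_j$. Thresholds up to $\eta_j$ are low and have value at most $G_j^{-1/3}$. The others are at least $\Gamma s_j$, so those that count are high and have value at most $\sqrt{K/s_j}=G_j^{-1/3}$. Thus $\Psi\ge uG_j^{1/3}/Q$.
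\end{proof}

\begin{remark}
For equidistant thresholds $\eta_r=r\eta$, the choice $s=K=u$ gives $n^*\ge cu^2/(\eta Q^2\log Q)$. With bounded $\Gamma$, a uniform quantizer therefore needs $u^{1/2-o(1)}$ levels to reach $u^{1+o(1)}$ tests. The nearly geometric quantizers of Theorem~\ref{th:best} reach $O(u^{1+\alpha}\log N)$ tests with $O(1/\alpha)$ levels, for any fixed $\alpha\in(0,1)$.
\end{remark}

\begin{remark}
In an SQ-disjunct code~\cite{EM12}, the amount of each subject must, in some test, reach a threshold that the load of $u$ given other subjects does not reach. Such a code stays SQ-separable when all thresholds above $\Gamma$ are deleted. Taking $s=K=u$ shows that its length is at least $cu^2/(\Gamma Q\log Q)$. The savings in Table~\ref{tab:exp} thus require a different decoder.
\end{remark}

\section{A Converse for SQ-Separable Codes}\label{sec:converse}

We prove the lower bound of Theorem~\ref{th:all}. The idea is to fix a small set $\cU$ and grow a set $\cS$ disjoint from it. At every stage, the code must distinguish the sets $\cS\cup\mathcal X$ with $\mathcal X\subseteq\cU$. A low threshold that helps to do so can be disabled by adding a few subjects to $\cS$. When no low threshold helps, many loads must be close to high thresholds. Since loads only increase, this cannot continue for long.

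Consider an SQ-separable code of length $n$ with no all-zero test. The subsets of a fixed $u$-set have distinct outcomes, so $n\log Q\ge u$. Fix $s$ and $K$, and write $\Lambda=\Lambda(s,K)$. It suffices to refute the assumption
\begin{equation}\label{eq:assume}
n\Lambda\log Q\le\epsilon s,\qquad \epsilon=10^{-5}.
\end{equation}
Since $\Lambda\ge1/K$ and $n\log Q\ge s$, this assumption forces $K\ge8$. Put $\ell=\lceil s/K\rceil$, so that $\ell\le2s/K\le s/4$.

\subsection{The Starting Sets}

Let $\bar x_k=\frac1N\sum_ix_{k,i}$, and give subject $i$ the \emph{weight}
\[
\nu(i)=1+\frac1n\sum_{k=1}^n\frac{x_{k,i}}{\bar x_k}.
\]
Write $\nu(\cS)=\sum_{i\in\cS}\nu(i)$. For every set $\cS$,
\begin{equation}\label{eq:nu}
\sum_k x_k(\cS)/\bar x_k\le n\,\nu(\cS).
\end{equation}
The average weight is $2$. By Markov's inequality for $\nu-1$, at least $2N/3$ subjects have weight at most $4$. Call them \emph{light}.

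Let $\theta^*$ be the largest kept low threshold. The \emph{reserves} of test $k$ are the $\lceil\theta^*\rceil+1$ light subjects with the largest amounts in that test, with ties broken arbitrarily. Since $\theta^*\le K\Lambda$, the total number of reserves is at most $3n\theta^*\le3\epsilon sK\le N/6$. The set $\mathcal V$ of light subjects that are not reserves therefore has at least $N/2$ members.

Choose disjoint sets $\cB,\cU\subseteq\mathcal V$ of sizes $\lfloor s/4\rfloor$ and $\ell$ uniformly at random. For a test $k$, a kept low threshold $\theta$ and $i\in\cU$, call the triple $(k,\theta,i)$ \emph{open} if
\[
x_{k,i}>0\quad\text{and}\quad x_k(\cB)<\theta+1.
\]
Given the set $\cB\cup\{i\}$, the subject $i$ is uniform among its members. If some choice of $i$ makes the triple open, then fewer than $\theta+2\le3\theta$ members have a nonzero amount in test $k$. The triple is thus open with probability at most $12\theta/s$. The kept low thresholds sum to at most $K\Lambda$. We may therefore fix $\cB$ and $\cU$ so that the number of open triples is at most
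\begin{equation}\label{eq:open}
12n\ell K\Lambda/s\le24n\Lambda\le s/8.
\end{equation}

\subsection{Growing the Set of Positives}

Start with $\cS=\cB$, and repeat the following two steps, giving priority to the first. Let $W$ be the total weight of the subjects added by Step~2, and stop as soon as $W\ge s/4$.

\textbf{Step 1 (masking):} Suppose that $x_k(\cS)<\theta'\le x_k(\cS\cup\cU)$ for a test $k$ and a low threshold $\theta'$. Let $r_k\ge1$ be the number of members of $\cU$ that take part in test $k$. Add to $\cS$ another $r_k$ reserves of this test, or all remaining ones if there are fewer.

Let $\theta$ be the representative of $\theta'$. In test $k$, each reserve has an amount at least as large as that of any member of $\cU$. So either the step raises $x_k(\cS)$ by at least $x_k(\cU)\ge1$, or it exhausts the reserves and leaves $x_k(\cS)\ge\theta^*+1$. After one step for the pair $(k,\theta)$ the load is at least $\theta$. After a second it is at least $\theta+1$, and there is no third. The $r_k$ triples $(k,\theta,i)$ with $x_{k,i}>0$ are open, because $x_k(\cB)<\theta'<\theta+1$. By~\eqref{eq:open}, Step~1 adds at most $s/4$ subjects in total.

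These subjects, and those of $\cB\cup\cU$, are light. Every subject has weight at least $1$. Hence $|\cS\cup\cU|\le s$ until the process stops, and at all times
\begin{equation}\label{eq:weight}
\nu(\cS\cup\cU)\le3s+W.
\end{equation}

\textbf{Step 2 (advancing):} Suppose that Step~1 does not apply. Let $\mathcal X$ be a uniformly random subset of $\cU$, and let $y_k$ be the outcome of test $k$ on $\cS\cup\mathcal X$. The outcomes determine $\mathcal X$, so their entropies satisfy
\begin{equation}\label{eq:entropy}
\sum_kH(y_k)\ge\ell.
\end{equation}
Call test $k$ \emph{active} if the interval $(x_k(\cS),x_k(\cS\cup\cU)]$ contains a threshold. Inactive tests have $H(y_k)=0$. Every threshold in such an interval is high, since Step~1 does not apply and loads are at most $\Gamma s$. For each test $k$ and kept high threshold $\theta$, put
\begin{gather*}
z_k=x_k(\cS)+\tfrac12x_k(\cU),\qquad \sigma_k=\sqrt{\Gamma x_k(\cU)},\\
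\omega_{k,\theta}=\sigma_k+\delta(\theta),\qquad
f_{k,\theta}(z)=e^{-|z-\theta|/\omega_{k,\theta}}.
\end{gather*}

For an active test, take the threshold in its interval that is nearest to $z_k$. Let $D$ be its distance from $z_k$, and let $\theta_k$ be its representative. The outcome is constant on the event $|x_k(\cS\cup\mathcal X)-z_k|<D$. Since $\sum_{i\in\cU}x_{k,i}^2\le\sigma_k^2$, Hoeffding's inequality shows that $y_k$ differs from a fixed value with probability $\pi\le2e^{-2D^2/\sigma_k^2}$. The binary entropy of $\pi$ is at most $2\sqrt\pi$, so
\[
H(y_k)\le3\sqrt\pi\log Q\le15f_{k,\theta_k}(z_k)\log Q.
\]
The last inequality uses $e^{-a^2}\le e^{1/4-a}$ and $|z_k-\theta_k|\le D+\delta(\theta_k)$.

Define the \emph{gain} of subject $i$ by
\[
\gamma(i)=\sum_{k\text{ active}}f_{k,\theta_k}(z_k)\,\frac{x_{k,i}}{\bar x_k}.
\]
By~\eqref{eq:entropy}, its average $A$ over all $N$ subjects is at least $\ell/(15\log Q)$. There is a high threshold, so $\Lambda\ge\sqrt{K/s}\ge1/\ell$, and~\eqref{eq:assume} gives $n\log Q\le\epsilon s\ell$. By~\eqref{eq:nu} and~\eqref{eq:weight}, the members of $\cS\cup\cU$ contribute at most
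\[
4ns/N\le4\epsilon\ell/\log Q\le A/2
\]
to the average. As the average weight is $2$, some $i\notin\cS\cup\cU$ satisfies
\begin{equation}\label{eq:gain}
\gamma(i)\ge\frac A4\,\nu(i)\ge\frac{s\,\nu(i)}{60K\log Q}.
\end{equation}
Add this subject to $\cS$.

\subsection{Bounding the Total Gain}

When the process stops, we have $s\le4W$. Thus $\nu(\cS\cup\cU)\le13W$ and $\ell\le8W/K$. By~\eqref{eq:gain}, the gains collected in Step~2 sum to at least
\begin{equation}\label{eq:total}
\frac{sW}{60K\log Q}.
\end{equation}

To bound this sum from above, fix a test $k$ and a kept high threshold $\theta$. Adding subject $i$ moves $z_k$ to $z_k+x_{k,i}$, where $x_{k,i}\le\Gamma\le\delta(\theta)\le\omega_{k,\theta}$. Consequently,
\[
f_{k,\theta}(z_k)\,x_{k,i}\le e\int_{z_k}^{z_k+x_{k,i}}f_{k,\theta}(z)\,dz.
\]
Since $z_k$ never decreases, these intervals do not overlap. The pair $(k,\theta)$ therefore contributes at most $2e\,\omega_{k,\theta}/\bar x_k$ over the whole process.

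The pair contributes only if $k$ lies in $\mathcal R_\theta=\{k:x_k(\cS\cup\cU)\ge\theta\}$, where $\cS$ is the final set. By~\eqref{eq:nu},
\[
\sum_{k\in\mathcal R_\theta}\frac1{\bar x_k}\le\frac{13nW}{\theta},\qquad
\sum_k\frac{\sigma_k^2}{\bar x_k}\le4\Gamma n\ell\le\frac{32\Gamma nW}{K}.
\]
The Cauchy--Schwarz inequality now gives
\[
\sum_{k\in\mathcal R_\theta}\frac{\omega_{k,\theta}}{\bar x_k}
\le\big(\sqrt{416}+13\big)\,nW\sqrt{\frac{\Gamma}{K\theta}}
\le\frac{34\,nW\lambda(\theta)}{K}.
\]
Summing over $\theta$, the total gain is at most $185\,nW\Lambda/K$. Comparison with~\eqref{eq:total} yields $n\Lambda\log Q\ge s/11100$, which contradicts~\eqref{eq:assume}. This proves the lower bounds of Theorems~\ref{th:all} and~\ref{th:few}.\hfill$\square$

\section{Code Construction for SQGT}\label{sec:codes}

In this section $\Gamma\ge2$. The code is a stack of blocks, each of which lets the decoder halve a bound on the number of misclassified subjects. All blocks are fixed in advance.

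\subsection{Conventional Blocks and Dilution Series}

A pool whose members all have amount $\Gamma$ has a nonzero outcome exactly when it contains a positive. This gives the following standard block (see, e.g.,~\cite{DGV05}).

\begin{prop}\label{pr:or}
Let $1\le s\le u$ and $0<\ell\le s$. There is a block of $O((s^2/\ell)\log N)$ tests such that, whenever $|\cD|\le s$, the list of subjects lying in no negative pool has at most $\ell$ members outside $\cD$.
\end{prop}

\begin{proof}
Put each subject in each pool independently with probability $1/(2s)$. Fix $\cD$ and a disjoint set of $\lfloor\ell\rfloor+1\le2s$ subjects. A pool misses the first set and meets the second with probability at least $\ell/(8s)$. Take a union bound over the at most $(N+1)^{3s}$ pairs of sets.
\end{proof}

We call this a \emph{conventional block}. Its list contains $\cD$ whatever the size of $\cD$. The other blocks test each pool at several dilutions.

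\begin{defin}
Let $\Delta$ be an integer with $1\le\Delta\le M$. A finite set $\mathcal W\subset[1,\Gamma]$ is an \emph{$(M,\Delta)$-series} if, for every integer $\tau$ with $[\tau,\tau+\Delta]\subseteq[M,1.2M]$, there are $w\in\mathcal W$ and a threshold $\theta$ such that
\begin{equation}\label{eq:series}
w\tau<\theta\le w(\tau+\Delta).
\end{equation}
\end{defin}

Test a pool once for each $w\in\mathcal W$, giving all its members the amount $w$. The counts of positives that are consistent with the outcomes form an interval of integers. Call the pool \emph{resolved} if this interval has at most $\Delta$ elements. By~\eqref{eq:series}, every pool whose true count lies in $[M+\Delta,1.2M-\Delta]$ is resolved.

\begin{prop}\label{pr:series}
(a) If some threshold lies in $[1.2M,\Gamma M]$, there is an $(M,\Delta)$-series of size $O(M/\Delta)$.

(b) If $J\ge1$ thresholds lie in $[1.2M,2M]$ and are pairwise at least $\Delta$ apart, there is one of size $O\big(\frac{M}{J\Delta}\log(2M)\big)$.
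\end{prop}

\begin{proof}
(a) Let $\theta$ be the threshold. Use the amounts $\theta/\tau'$, where $\tau'$ runs over the multiples of $\Delta$ in $[M,1.2M]$.

(b) Fix $\tau$. For each of the $J$ thresholds, the amounts satisfying~\eqref{eq:series} form a subinterval of $[1,2]$ of length at least $\Delta/(1.2M)$. No $w\in[1,2]$ lies in more than two of these intervals. A uniform $w\in[1,2]$ therefore serves $\tau$ with probability at least $J\Delta/(2.4M)$. Choose the amounts independently, and take a union bound over the at most $M$ values of $\tau$.
\end{proof}

\subsection{Probabilistic Construction of a Correction Block}

\begin{prop}\label{pr:block}
There is an absolute constant $M_0$ with the following property. Let $1\le K\le s\le u$, $\ell=s/K$ and $M_0\le M\le s/3$, and put
\[
F=\max\{K/M,\sqrt{M/K}\}.
\]
There are a positive integer $\Delta\le\max\{1,\sqrt{M/K}\}$ and a family of $O((\Delta/M)\,sF\log N)$ pools for which the following holds when each pool is tested with an $(M,\Delta)$-series. For every $\cD$ with $0.98s\le|\cD|\le s$, and every estimate $\widehat\cD$ that misclassifies at most $\ell$ subjects, one can compute from $\widehat\cD$ and the outcomes an estimate that misclassifies at most $\ell/2$ subjects. This takes $O(N)$ operations per test.
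\end{prop}

\begin{proof}
Set $\varepsilon=1/28$ and
\[
p=\frac{1.1M}{s},\quad b=\big\lceil2\sqrt{p\ell}\,\big\rceil,\quad
\beta=\frac{p\ell}{b^2},\quad\Delta=\lceil\varepsilon^2\beta b\rceil.
\]
Then $p\ell=1.1M/K$ and $\frac19\min\{1,p\ell\}\le\beta\le\frac14$. Also, $\Delta$ is at most $\max\{1,\sqrt{M/K}\}$ and at least a constant multiple of it. For a large constant $C$, let
\[
t=\big\lceil C\beta^{-1}(\ell+s/M)\log N\big\rceil.
\]
If $K\ge M$, then $t=O((sK/M^2)\log N)$. If $K<M$, then $t=O((s/K)\log N)$. In both cases $t=O((\Delta/M)sF\log N)$.

Draw $\bxi_1,\ldots,\bxi_t\in\{0,\pm1\}^N$ with independent entries, each equal to $+1$ with probability $p$ and to $-1$ with probability $p$. The $+1$ entries and the $-1$ entries of $\bxi_k$ define the $k$th \emph{pair} of pools. Let $\mathcal E$ be the set of vectors in $\{0,\pm1\}^N$ with at most $\ell$ nonzero entries. Write $Z_k(\bv)=\langle\bxi_k,\bv\rangle/b$ and $\phi(z)=\max\{-1,\min\{1,z\}\}$.

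\textbf{Step 1 (means):} For $\bv\in\mathcal E$, we claim that
\begin{equation}\label{eq:mean}
\E\big[\phi(Z_k(\bv))\,\bxi_k/b\big]=\kappa_{\bv}\bv
\quad\text{with }\kappa_{\bv}\ge\beta/\ell.
\end{equation}
This is trivial for $\bv=\mathbf0$. In general, the coordinates outside the support of $\bv$ vanish by independence. For $i$ in the support, the $i$th coordinate is
\[
v_i\,\frac pb\,\E\Big[\phi\Big(\frac{T+1}b\Big)-\phi\Big(\frac{T-1}b\Big)\Big],
\quad T=\sum_{j\ne i}\xi_{k,j}v_j.
\]
The law of $T$ does not depend on $i$, and $\E T^2\le2p\ell\le b^2/2$. So $|T|\le b-1$ with probability at least $1/2$. The bracket equals $2/b$ on this event and is never negative. Hence $\kappa_{\bv}\ge p/b^2=\beta/\ell$.

\textbf{Step 2 (concentration):} Let $Z=Z_k(\bw)$ with $\bw\in\mathcal E$. Since $\cosh(2/b)-1\le3/b^2$,
\[
\E\cosh(2Z)\le e^{6\beta}\le1+14\beta.
\]
The inequality $z^2e^{|z|}\le2(\cosh 2z-1)$ then gives $\E[Z^2e^{|Z|}]\le28\beta$. For any random variable $Y$ with $|Y|\le|Z|$ and any $0<a\le1$, it follows that $\E e^{aY}\le\exp(a\E Y+14\beta a^2)$. Taking $a=\varepsilon/28$, a sum of $t$ independent copies of $Y$ exceeds its mean by $\varepsilon\beta t$ with probability at most $\exp(-\varepsilon^2\beta t/56)$.

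Apply this to $Y=\pm\phi(Z_k(\bv))Z$ and to $Y=(|Z|-1/\varepsilon)_+$. The latter has mean at most $\varepsilon\E Z^2/4\le\varepsilon\beta$. Since $|\mathcal E|\le(2N+1)^\ell$, with probability at least $3/4$ all $\bv,\bw\in\mathcal E$ satisfy
\begin{gather}
\Big|\sum_k\phi(Z_k(\bv))Z_k(\bw)-t\kappa_{\bv}\langle\bv,\bw\rangle\Big|\le\varepsilon\beta t,\label{eq:c1}\\
\sum_k\big(|Z_k(\bw)|-1/\varepsilon\big)_+\le2\varepsilon\beta t.\label{eq:c2}
\end{gather}

\textbf{Step 3 (unresolved pools):} Fix $\cD$ and $\bv\in\mathcal E$. The count of positives in a pool is binomial with mean between $1.07M$ and $1.1M$, and $\Delta\le\sqrt M$. Let $M_0$ be large. By the Chernoff bound, a pair has a count outside $[M+\Delta,1.2M-\Delta]$ with probability at most $e^{-cM}$. This remains true after conditioning on any one entry of $\bxi_k$.

Call the pair \emph{lost} if it has such a count and $Z_k(\bv)\ne0$. The second condition requires a nonzero entry of $\bxi_k$ on the support of $\bv$. A pair is therefore lost with probability at most
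\[
\min\{1,2p\ell\}\,e^{-cM}\le18\beta e^{-cM}.
\]
For large $M_0$, the probability that at least $\varepsilon^2\beta t$ pairs are lost is at most
\[
\big(18e^{1-cM}/\varepsilon^2\big)^{\varepsilon^2\beta t}\le\exp(-c\varepsilon^2M\beta t/2).
\]
There are at most $(2N+1)^{2s}$ choices of $(\cD,\bv)$, and $M\beta t\ge Cs\log N$. We may thus fix the pools so that~\eqref{eq:c1} and~\eqref{eq:c2} hold and, for every $(\cD,\bv)$, at most $\varepsilon^2\beta t$ pairs are lost.

\textbf{Step 4 (decoding):} If both pools of pair $k$ are resolved, let $X_k^+$ and $X_k^-$ be their least consistent counts, and set
\[
h_k=\phi\big((X_k^+-X_k^--\langle\bxi_k,\mathbf1_{\widehat\cD}\rangle)/b\big).
\]
Otherwise set $h_k=0$. Compute the scores $\mathbf g=\sum_kh_k\bxi_k/b$. Declare subject $i$ positive if $g_i\ge\beta t/(2\ell)$ and negative if $g_i\le-\beta t/(2\ell)$. In the remaining case, keep its previous status.

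To analyze this rule, let $\bv=\mathbf1_{\cD}-\mathbf1_{\widehat\cD}\in\mathcal E$ and $d_k=|h_k-\phi(Z_k(\bv))|$. If both pools are resolved, then $d_k\le(\Delta-1)/b\le\varepsilon^2\beta$. Otherwise $d_k\le1$, and $d_k=0$ unless the pair is lost. Hence $\sum_kd_k\le2\varepsilon^2\beta t$, and~\eqref{eq:c2} gives
\[
\sum_kd_k|Z_k(\bw)|\le\frac1\varepsilon\sum_kd_k+2\varepsilon\beta t\le4\varepsilon\beta t.
\]
Together with~\eqref{eq:c1}, this shows that
\begin{equation}\label{eq:score}
|\langle\mathbf g-t\kappa_{\bv}\bv,\bw\rangle|\le5\varepsilon\beta t<\beta t/4
\quad\text{for all }\bw\in\mathcal E.
\end{equation}
By~\eqref{eq:mean}, every subject that is misclassified after the update has $|g_i-t\kappa_{\bv}v_i|\ge\beta t/(2\ell)$. If there were more than $\ell/2$ such subjects, a vector $\bw$ with the appropriate signs on $\lfloor\ell/2\rfloor+1\le\ell$ of them would violate~\eqref{eq:score}.
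\end{proof}

With the series of Proposition~\ref{pr:series}(a), this \emph{correction block} has $O(sF\log N)$ tests. With that of part~(b), it has $O((sF/J)\log u\log N)$ tests.

\subsection{Assembling the Code}

Call $s$ a \emph{size} if $s=0.99^au\ge1$ for an integer $a\ge0$. For each size $s$, include a conventional block with $\ell=s/200$. These blocks have $O(u\log N)$ tests in total. Let $\mathcal L\supseteq\cD$ be the intersection of their lists. If $\cD$ is empty, the block of the smallest size shows that $\mathcal L$ is empty. Otherwise, the block of the smallest size that is at least $|\cD|$ gives $|\mathcal L|\le1.006|\cD|$. The decoder selects the smallest size $s\ge\min\{u,|\mathcal L|\}$, which satisfies $0.98s\le|\cD|\le s$.

For every size $s$ and every $K\in\{1,2,4,\ldots\}$ with $K\le s$, we include one further block. It reduces the number of misclassified subjects from at most $s/K$ to at most $s/(2K)$. It is either a correction block or a conventional block with $O(sK\log N)$ tests, whose list replaces the current estimate. The decoder starts from the empty estimate and uses the blocks of the selected size in order of increasing $K$. At the end, fewer than one subject is misclassified, so the estimate equals $\cD$. Decoding takes $O(nN)$ operations. It remains to choose the blocks.

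\begin{proof}[Proof of the upper bound in Theorem~\ref{th:few}]
We omit the common factor $\log N$. For $K<3$, use a conventional block, of cost $O(s)$. For $K\ge3$, let $j$ be the largest index with $\eta_j\le\Gamma K/3$, and put $L_j=\eta_{j+1}/\Gamma>K/3$. Proposition~\ref{pr:series}(a) offers two choices:
\begin{itemize}
\item the threshold $\eta_j$ with $M=\min\{\eta_j/2,K/3\}$, at cost $O(s+sK/\eta_j)$;
\item if $s\ge3L_j$, the threshold $\eta_{j+1}$ with $M=L_j$, at cost $O(s\sqrt{L_j/K})$.
\end{itemize}
If $M<M_0$ in either case, then $K\le M_0F$, and a conventional block meets the same bound. Use the cheaper choice.

The terms $O(s)$ sum to $O(u\log u)$ over all blocks. For the other terms, fix $j$. The sizes $s<3L_j$ satisfy $s\le3s_j$, and they contribute at most a constant times
\[
\sum_{s\le3s_j}\ \sum_{K\le s}\frac{sK}{\eta_j}=O\Big(\frac{s_j^2}{\eta_j}\Big)=O(s_jG_j).
\]
If there is a size $s\ge3L_j$, then $L_j=s_j$. Such sizes contribute at most a constant times
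\[
\sum_ss\sum_K\min\Big\{\frac K{\eta_j},\sqrt{\frac{s_j}K}\Big\}=O\big(uG_j^{1/3}\big),
\]
because the inner terms decay geometrically on both sides of $K=\eta_j^{2/3}s_j^{1/3}$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:all}]
There are $O(\log^2u)$ pairs $(s,K)$, so it suffices to find for each a block with $O(\Gamma^2\Psi\log^2u\log N)$ tests. If $K<4\Gamma$, a conventional block does this.

Otherwise, apply Definition~\ref{def:Lambda} to $s'=s/(4\Gamma)$ and $K'=K/(4\Gamma)$. The kept thresholds lie in $[1,s/4]$ and have total value at least $s/(4\Gamma\Psi)$. Divide them into $O(\log u)$ groups, each consisting of thresholds of one type in an interval $[1.2M,2M]$. Take the group of largest total value, let $J$ be its size, and define $F$ as in Proposition~\ref{pr:block}. Note that $M\le s/3$.

If the group is low, then $M\le K$, and each value is $4\Gamma\theta/K\le8\Gamma/F$. If it is high, then $K\le8M$, and each value is at most $\min\{1,\sqrt{K/M}\}\le8/F$. In both cases,
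\[
sF/J=O(\Gamma^2\Psi\log u),
\]
and the thresholds of the group are at least $\max\{1,\sqrt{M/K}\}$ apart. If $M\ge M_0$, Propositions~\ref{pr:series}(b) and~\ref{pr:block} give the required block. If $M<M_0$, then $J\le2M_0$ and $K\le M_0F$. A conventional block then has $O((sF/J)\log N)$ tests.
\end{proof}

\begin{remark}\label{rem:int}
In Proposition~\ref{pr:series}(a), increasing an amount $\theta/\tau'$ by less than $1/u$ does not change which counts reach $\theta$. For integer $\Gamma$, the amounts used for Theorems~\ref{th:few} and~\ref{th:best} can therefore be rounded up to multiples of $1/u$. In these finer units, the codes are $q$-ary with $q=\Gamma u+1$. We do not claim the upper bounds for the coarser alphabet $\{0,1,\ldots,\Gamma\}$. The optimal length for that alphabet, and the optimal rate for fixed $u$ as $N\to\infty$, are not determined here.
\end{remark}

\end{document}
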